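# Completing Multidimensional Laplace Data from Random Measurements: The Exact Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case error exponent for completing the data of a $d$-dimensional Fredholm integral with Laplace-type kernels from random measurements. The unknown spectrum is an arbitrary probability measure. The dimension and a compact window of acquisition times are fixed, the noise level $\varepsilon$ tends to zero, and the number of measurements is proportional to $\log^d(1/\varepsilon)$. The times are drawn independently from an arbitrary density, or are random entries of a sufficiently fine grid. We prove that the error at time $\tau$ is $\varepsilon^{-U(\tau)+o(1)}$, with convergence of the exponent in $L^1$ and in probability. Here $U$ is the unique solution of an obstacle problem for the complex Monge–Ampère operator, and the sampling density is its right-hand side. It follows that random measurements match the fully sampled window, up to a factor $\varepsilon^{o(1)}$, if and only if their density dominates an explicit critical density. At that density they use asymptotically no more points than the best possible pattern, and $d!$ times fewer than any Cartesian grid needs. Nonnegative least squares attains the exponent.

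**Keywords**

Fredholm integral; nuclear magnetic resonance; Laplace transform; random sampling; complex Monge–Ampère equation

## 1. Introduction

We study how much is lost when a multidimensional relaxation experiment is sampled at random. In nuclear magnetic resonance (NMR) relaxometry, the data are related to a spectrum $F$ by

$$M_F(\tau)=\int_{[0,\infty)^d}\prod_{i=1}^d\big(c_i+c_i'e^{-\tau_ix_i}\big)\,dF(x),\tag{1.1}$$

where $F$ is a probability measure on relaxation rates, and $c_i$ and $c_i'\neq0$ are real constants. This covers the kernels $e^{-\tau x}$, $1-e^{-\tau x}$, and $1-2e^{-\tau x}$. The times lie in a window $W=\prod_i[a_i,b_i]$ with $0<a_i<b_i<\infty$.

For $d=2$, Venkataramanan, Song, and Hürlimann [19] invert (1.1) from a complete data matrix. Cloninger, Czaja, Bai, and Basser [10] observe random entries instead, fill in the rest by matrix completion, and then apply [19]. Their simulations succeed with 10% of the entries. Their theorem depends on a coherence parameter, however, and they point out that in their example it asks for more measurements than there are compressed unknowns.

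This leaves the underlying question open. Given a noise level and a distribution of random measurements, how accurately is the missing data determined? We answer it on the logarithmic scale, in the worst case over all spectra, with $d$ and $W$ fixed and the noise level $\varepsilon\to0$.

Suppose the expected number of measurements in a set $S\subset W$ is asymptotically $\nu(S)\log^d(1/\varepsilon)$, where $\nu$ has a density. Theorem 2.6 shows that the error exponent converges, in $L^1$ and in probability, to $-U$, where

$$U\ge-1,\qquad \tfrac1{d!}(dd^cU)^d\le\nu,\qquad \tfrac1{d!}(dd^cU)^d=\nu\ \text{ on }\{U>-1\}.$$

The obstacle $-1$ is the noise floor. Wherever the error is above that floor, the Monge–Ampère measure of $U$ equals the density of measurements. Theorem 3.1 deduces a necessary and sufficient condition on $\nu$ for reaching the floor on all of $W$, and identifies the unique best $\nu$ for each budget up to the critical one.

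For $d=1$, results of this type come from Blaschke products and from Rakhmanov's constrained equilibrium problem [18]; see also [17]. That approach factors out the zeros of a holomorphic function one at a time, which is not possible in several variables. For $d\geq2$ the density alone does not even determine the answer, as the case of Cartesian grids will show.

Several results are available in higher dimensions. There are uniqueness theorems for infinite sets of real zeros [7] and recovery theorems for finitely many peaks from tensor grids [15]. The best error achievable with a given number of linear measurements is described by the asymptotics of Kolmogorov widths, due to Zakharyuta and Nivoche; see [1]. Weighted least squares with a specially chosen random design succeeds with logarithmic oversampling [11], and the equilibrium measure was proposed as such a design in [16]. Selected points succeed with constant oversampling [12]; see the survey [14]. These results do not give the error exponent for a prescribed density.

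The closest earlier work is that of Berman [4], in which solutions of Monge–Ampère equations emerge from random interpolation nodes. There the number of nodes equals the dimension of the polynomial space, and there is no noise floor. We use the same volume asymptotics of Berman and Boucksom [5], together with the variational method of [6]. The new step is a determinant inequality obtained by leaving out one measurement at a time.

The remaining sections are arranged as follows. Section 2 states the central theorem and derives it from a key lemma. Section 3 draws the consequences for sampling design. Section 4 gives a reconstruction algorithm that attains the exponent. The key lemma is proved in Appendix A.

## 2. Data recovery from random measurements

### 2.1. Background from pluripotential theory

The function $M_F$ is bounded and holomorphic on $\mathbb H=\{z\in\mathbb C^d:\operatorname{Re}z_i>0\text{ for all }i\}$. The map $w_i=(z_i-1)/(z_i+1)$ identifies $\mathbb H$ with the unit polydisc $D$. We use the same letters for corresponding points, sets, and functions. Let $\|w\|=\max_i|w_i|$, and let $\Gamma$ be the torus $|w_1|=\dots=|w_d|=1$.

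We normalize $dd^c$ so that $dd^c\log|w|=\delta_0$ in one variable. For a locally bounded plurisubharmonic (psh) function $v$, put

$$\mathrm{MA}(v)=\tfrac1{d!}(dd^cv)^d .$$

This is a positive measure, invariant under biholomorphic maps [2]. We say that $v$ *vanishes at the boundary* if $v(w)\to0$ as $\|w\|\uparrow1$.

We use the following standard facts [2, 13]. A locally uniformly bounded sequence of psh functions has a subsequence converging in $L^1_{\rm loc}$ to a psh function. If $v_k\to v$ in this sense, then $\limsup v_k=v$ outside a pluripolar set. Moreover, $v_k<q$ on a compact set for large $k$ whenever $q$ is continuous and $q>v$ there (Hartogs' lemma). Finally, Lebesgue measure on $\mathbb R^d$ or on $\mathbb C^d$ vanishes on pluripolar sets.

The next two lemmas are also standard, and we include their short proofs.

**Lemma 2.1.** *Let $u,v$ be bounded psh functions on $D$ that vanish at the boundary, and let $\mathrm{MA}(v)$ have finite mass. If $\mathrm{MA}(v)\le\mathrm{MA}(u)$ on $\{v<u\}$, then $u\le v$.*

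*Proof.* Let $\rho=\sum|w_i|^2-d$ and $S=\{v<u+\delta\rho\}\subset\{v<u\}$, where $\delta>0$. The comparison principle [2] gives

$$\int_S\mathrm{MA}(u)+\delta^d\int_S\mathrm{MA}(\rho)\le\int_S\mathrm{MA}(u+\delta\rho)\le\int_S\mathrm{MA}(v)\le\int_S\mathrm{MA}(u).$$

The third integral expression, $\int_S\mathrm{MA}(v)$, is finite, so $S$ has zero volume. Letting $\delta\to0$ gives $u\le v$ almost everywhere, and hence everywhere. ∎

**Lemma 2.2.** *Let $v_k\to v$ in $L^1_{\rm loc}(D)$, where all the functions are psh and uniformly bounded. Then $v_k\to v$ in $L^1(\lambda)$ for every finite, compactly supported measure $\lambda$ on $D$ that vanishes on pluripolar sets.*

*Proof.* Hartogs' lemma gives $\int(v_k-v)_+\,d\lambda\to0$. Let $g$ be a weak limit point of $(v_k)$ in $L^2(\lambda)$. By Mazur's lemma, some convex combinations of the tails of the sequence converge to $g$ $\lambda$-almost everywhere. These combinations are psh and converge to $v$ in $L^1_{\rm loc}$, so $g=v$ $\lambda$-almost everywhere. Thus $\int(v_k-v)\,d\lambda\to0$ as well. ∎

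We shall need the equilibrium measure of the window. Put

$$A_i=\int_0^{a_i}\frac{dt}{\sqrt{(a_i^2-t^2)(b_i^2-t^2)}},\qquad h_i(z)=-\frac1{A_i}\operatorname{Re}\int_0^z\frac{dt}{\sqrt{(a_i^2-t^2)(b_i^2-t^2)}} .$$

The function $h_i$ is harmonic in the right half-plane off $[a_i,b_i]$. It equals $-1$ on that interval and $0$ on the imaginary axis and at infinity. The jump of its normal derivative gives

$$\mu_i:=dd^ch_i=\frac{d\tau}{\pi A_i\sqrt{(\tau^2-a_i^2)(b_i^2-\tau^2)}}\quad\text{on }[a_i,b_i].$$

Let $\kappa_i$ be the mass of $\mu_i$, and let $h(z)=\max_ih_i(z_i)$. Błocki's product formula [8] states that

$$\mathrm{MA}(h)=\nu_*:=\tfrac1{d!}\,\mu_1\otimes\dots\otimes\mu_d .\tag{2.1}$$

Applying Lemma 2.1 to $\max(v,th)$ and $th$, we find for psh $v$ and $t\ge0$ that

$$v\le0\text{ on }D\ \text{ and }\ v\le-t\text{ on }W\quad\Longrightarrow\quad v\le th .\tag{2.2}$$

We turn next to polynomials. Fix $r<1$ with $W\subset\{\|w\|\le r\}$, and an integer $L$ with $r^L\le e^{-2}$. Let $\mathcal P_n$ be the space of polynomials in $w$ of total degree at most $Ln$, and let $N=O(n^d)$ be its dimension. We write $\|P\|_2$ for the $\ell^2$ norm of the coefficients, which is also the $L^2(\Gamma)$ norm. Determinants of Hermitian forms on $\mathcal P_n$ are taken in the monomial basis.

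Let $v_0=L\log^+\|w\|$, and let $\mathcal L$ be the class of psh functions $v$ on $\mathbb C^d$ with $v-v_0$ bounded above. When $v-v_0$ is bounded, the *energy* of $v$ is

$$E(v)=\frac1{(d+1)!}\sum_{j=0}^d\int(v-v_0)\,(dd^cv)^j\wedge(dd^cv_0)^{d-j}.$$

It is increasing in $v$ and continuous along decreasing sequences [5, 6]. If $v=v_0$ outside $D$, then $E(v)=\frac1{d+1}\int_Dv\,\mathrm{MA}(v)$.

Let $X$ be compact with $\Gamma\subset X\subset\overline D$, and let $q$ be continuous on $X$. Denote by $\hat q$ the upper semicontinuous regularization of $\sup\{v\in\mathcal L:v\le q\text{ on }X\}$, and put

$$B_n(q)=\{P\in\mathcal P_n:|P|\le e^{nq}\text{ on }X\}.$$

**Theorem 2.3** ([5, Theorem A] and [6, section 4], for the line bundle $\mathcal O(L)$ on $\mathbb P^d$).

(i) *As $n\to\infty$,*
$$\frac1{2n^{d+1}}\log\frac{\operatorname{vol}B_n(q)}{\operatorname{vol}\{\|P\|_2\le1\}}\longrightarrow E(\hat q).$$

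(ii) *Let $u\in\mathcal L$ with $u-v_0$ bounded, and let $\chi$ be continuous with compact support. Let $u_t$ be the largest function in $\mathcal L$ below $u+t\chi$. Then $\frac d{dt}E(u_t)\big|_{t=0}=\int\chi\,\mathrm{MA}(u)$.*

The John ellipsoid of $B_n(q)$ is invariant under multiplication by unimodular scalars, so it is the unit ball of a Hermitian form $G$. This *John form* satisfies

$$\{G\le1\}\subset B_n(q)\subset\sqrt{2N}\,\{G\le1\},\qquad \frac{\log\det G}{2n^{d+1}}\to-E(\hat q).\tag{2.3}$$

### 2.2. The error exponent for NMR data

**Definition 2.4.** For a set $\Omega\subset(0,\infty)^d$, a noise level $\varepsilon$, and $z\in\mathbb H$, let

$$R_\Omega(z)=\sup\big\{|M_F(z)-M_{F'}(z)|:\ |M_F-M_{F'}|\le\varepsilon\text{ on }\Omega\big\},$$

where $F$ and $F'$ range over the probability measures on $[0,\infty)^d$.

Thus $R_\Omega$ is the ambiguity that the measurements leave. Section 4 shows that it also governs the minimax error under Gaussian noise.

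Throughout, $n=\log(1/\varepsilon)$. Replacing $F'$ by $F+c(F'-F)$ shows that multiplying $\varepsilon$ by $c\le1$ multiplies $R_\Omega$ by a factor in $[c,1]$. We may therefore take $n$ to be an integer.

**Definition 2.5.** A *profile* is a nonzero finite measure $\nu$ on $W$ with a Lebesgue density. Its mass is denoted by $|\nu|$. A *random pattern with profile $\nu$* is a set $\Omega=\{\tau_1,\dots,\tau_m\}$, with $m/n^d\to|\nu|$, generated in one of two ways.

(A) The points are independent with law $\nu/|\nu|$.

(B) The law $\nu/|\nu|=\pi_1\otimes\dots\otimes\pi_d$ is a product, and the points are drawn uniformly without replacement from a grid $X_1\times\dots\times X_d\subset W$. The distribution function of the uniform measure on $X_i$ is uniformly within $o(1/n)$ of that of $\pi_i$.

Model (B) is the sampling scheme of [10] on a fine grid. It includes logarithmically and linearly spaced axes with $|X_i|/n\to\infty$. We can now state the central theorem.

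**Theorem 2.6.** *Let $\nu$ be a profile. There is a unique bounded psh function $U=U_\nu$ on $\mathbb H$ that vanishes at the boundary and satisfies*

$$U\ge-1,\qquad\mathrm{MA}(U)\le\nu,\qquad\mathrm{MA}(U)=\nu\ \text{ on }\{U>-1\}.\tag{2.4}$$

*If $\Omega$ is a random pattern with profile $\nu$, then in probability as $\varepsilon\to0$,*

$$\frac{\log R_\Omega}{\log(1/\varepsilon)}\longrightarrow U\quad\text{in }L^1_{\rm loc}(\mathbb H)\text{ and in }L^1_{\rm loc}\big((0,\infty)^d\big),$$

*and*

$$\frac{\log\sup_WR_\Omega}{\log(1/\varepsilon)}\longrightarrow\max_WU .$$

We first replace spectra by polynomials. For $\Omega\subset W$ with $m=O(n^d)$ points, put

$$\|P\|_\Omega^2=\|P\|_2^2+\varepsilon^{-2}\sum_{\tau\in\Omega}|P(\tau)|^2,\qquad K_\Omega(w)=\max_{\|P\|_\Omega\le1}|P(w)|^2,\qquad u_\Omega=\frac{\log K_\Omega}{2n},$$

where $P\in\mathcal P_n$. The function $K_\Omega$ is the sum of the squared moduli of an orthonormal basis, so $u_\Omega$ is psh. Testing with the constant $\varepsilon$ and the monomials $w_i^{Ln}$ gives the first inequality in

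$$\frac{\max(\varepsilon^2,\|w\|^{2Ln})}{m+1}\le K_\Omega(w)\le N\max(1,\|w\|)^{2Ln}.\tag{2.5}$$

The second is the Cauchy–Schwarz inequality. Hence every sequence of functions $u_\Omega$ with $n\to\infty$ has a subsequence that converges in $L^1_{\rm loc}(\mathbb C^d)$ to a member of

$$\mathcal U=\{v\text{ psh on }\mathbb C^d:\ \max(-1,L\log\|w\|)\le v\le v_0\}.$$

Below, $n\geq2$, and $C$ denotes constants independent of $n$ and of the positions of the points.

**Lemma 2.7.** *Let $Z\subset\mathbb H$ be compact.*

(i) *Let $\Omega\subset(0,\infty)^d$ be arbitrary. If $P\in\mathcal P_n$, $\|P\|_2\le1$, and $|P|\le\varepsilon$ on $\Omega$, then $R_\Omega\ge n^{-C}|P|$ on $Z$.*

(ii) *If $\Omega\subset W$ has $O(n^d)$ points, then $n^{-C}K_\Omega^{1/2}\le R_\Omega\le n^CK_\Omega^{1/2}$ on $Z$.*

*Proof.* (i) Fix a point of $Z$. At the cost of a factor $2$ there, we may replace the coefficients of $P$ by their real parts or by their imaginary parts. This does not increase $|P|$ at real points.

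In one variable, let $g_j(z)=w^jz/(1+z)^2$. This function is in the Hardy space of the half-plane, and $g_j$ and $g_j'$ have $L^2$ norm at most $C(1+j)$ on the imaginary axis. So $g_j$ is the Laplace transform of a real function $\varphi_j$ with

$$\|\varphi_j\|_{L^1}\le\|(1+x)\varphi_j\|_{L^2}\le C(1+j),\qquad\int\varphi_j=g_j(0)=0 .$$

Consequently, $f=P(w)\prod_iz_i/(1+z_i)^2$ is the Laplace transform of a real function $\varphi$ with $\|\varphi\|_{L^1}\le n^C$, whose integral in each separate variable is zero.

For a suitable $c=n^{-C}$, we can write $c\varphi\,dx=F-F'$ with probability measures $F,F'$, and we can arrange that $c\prod|c_i'|\le1$. The vanishing integrals remove every term of (1.1) that contains a $c_i$. Hence $M_F-M_{F'}=c\big(\prod c_i'\big)f$. This is at most $\varepsilon$ in modulus on $\Omega$, and (i) follows.

(ii) The lower bound follows from (i). For the upper bound, let $f=M_F-M_{F'}$ satisfy $|f|\le\varepsilon$ on $\Omega$. Since $|f|\le C$ on $D$, its Taylor coefficients have $\ell^2$ norm at most $C$. Its Taylor polynomial $P\in\mathcal P_n$ therefore satisfies $|f-P|\le n^C\|w\|^{Ln}$ on $Z\cup W$. This gives $\|P\|_\Omega\le n^C$, and (2.5) gives $|f|\le n^CK_\Omega^{1/2}$ on $Z$. ∎

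The key lemma is deterministic. For $v\in\mathcal U$, define

$$J(v)=-E(v)+\int(v+1)\,d\nu .$$

For a pattern $\Omega$, let $\Omega_k=\Omega\setminus\{\tau_k\}$, and define

$$\Lambda(\Omega)=n^{-d}\sum_{k=1}^m\big(u_{\Omega_k}(\tau_k)+1\big),\qquad\Delta(\Omega)=\Lambda(\Omega)-\int(u_\Omega+1)\,d\nu .$$

Thus $\Delta$ compares the ambiguity at an omitted measurement with the ambiguity at a typical point.

**Lemma 2.8.** *Let $\Omega\subset W$ be a sequence of patterns, with $n\to\infty$, such that $n^{-d}\sum_k\delta_{\tau_k}\to\nu$ weakly and $u_\Omega\to u\in\mathcal U$ in $L^1_{\rm loc}(\mathbb C^d)$. Then*

$$\limsup\Delta(\Omega)\le\inf_{\mathcal U}J-J(u).$$

We defer the proof to Appendix A.

**Proof of Theorem 2.6.**

*Step 1: $\Delta(\Omega)\to0$ in probability.* Let $\pi$ be the law of a single point of $\Omega$. By (2.5), $u_\Omega$ and $u_{\Omega_k}$ are uniformly bounded on $W$, so $\Delta$ is bounded.

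Given $\Omega_k$, the point $\tau_k$ has law $\pi$ in model (A). In model (B), the discrepancy condition forces $|X_i|/n\to\infty$, so the conditional law is within $m/\prod|X_i|=o(1)$ of $\pi$ in total variation. Since $u_{\Omega_k}\ge u_\Omega$,

$$\mathbb E\,u_{\Omega_k}(\tau_k)=\mathbb E\int u_{\Omega_k}\,d\pi+o(1)\ge\mathbb E\int u_\Omega\,d\pi+o(1).$$

In model (A), $\pi=\nu/|\nu|$. In model (B), the restriction of $K_\Omega$ to a real coordinate line is a polynomial in $w_i$ of degree at most $2Ln$. Hence $u_\Omega$ has total variation $O(n)$ on each coordinate segment of $W$. We replace the factors of $\pi$ by the $\pi_i$ one at a time and integrate by parts. This changes $\int u_\Omega\,d\pi$ by $O(n)\cdot o(1/n)$. In both models, therefore,

$$\mathbb E\,\Delta(\Omega)\ge-o(1).\tag{2.6}$$

The measures $n^{-d}\sum\delta_{\tau_k}$ converge weakly to $\nu$ in probability, because the average of a continuous function over $\Omega$ has variance $O(1/m)$. Every subsequence thus has a further subsequence on which they converge almost surely. On it, Lemma 2.8 and compactness give $\limsup\Delta\le0$ almost surely. So $\mathbb E\,\Delta_+\to0$, and (2.6) yields $\mathbb E|\Delta|\to0$.

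*Step 2: limit points minimize $J$.* Every subsequence has a further subsequence on which, almost surely, $\Delta\to0$ and the empirical measures converge. By Lemma 2.8, every limit point of $u_\Omega$ along it minimizes $J$ on $\mathcal U$. In particular, a minimizer exists.

*Step 3: minimizers solve (2.4).* Let $u$ be a minimizer. It vanishes at the boundary, since $L\log\|w\|\le u\le0$ in $D$. Let $\chi$ be continuous with compact support in $D$, and take $u_t$ from Theorem 2.3(ii), with $t>0$. Then $u_t\le v_0$ outside $D$, and $u_t\le0$ in $D$ by the maximum principle. So $v=\max(u_t,-1,L\log\|w\|)$ belongs to $\mathcal U$. Since $L\log\|w\|\le-2$ on $W$ and $E$ is increasing,

$$J(u)\le J(v)\le-E(u_t)+\int(u+1+t\chi)_+\,d\nu .$$

The right side equals $J(u)$ at $t=0$. Its right derivative there is therefore nonnegative:

$$\int\chi\,\mathrm{MA}(u)\le\int_{\{u>-1\}}\chi\,d\nu+\int_{\{u=-1\}}\chi_+\,d\nu .$$

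Taking $\chi\ge0$ and then $\chi\le0$ gives $\mathbf 1_{\{u>-1\}}\nu\le\mathrm{MA}(u)\le\nu$ on $D$. This is (2.4).

*Step 4: uniqueness and convergence.* Let $U_1,U_2$ be two solutions. On $\{U_2<U_1\}$ we have $U_1>-1$, so $\mathrm{MA}(U_1)=\nu\ge\mathrm{MA}(U_2)$ there. Lemma 2.1 gives $U_1\le U_2$, and symmetry gives equality.

Steps 2 and 3 now show that $u_\Omega\to U$ in $L^1_{\rm loc}$ in probability. Lemma 2.2 gives convergence on compact subsets of the real orthant.

For the suprema, consider a deterministic sequence with $u_\Omega\to U$. Hartogs' lemma gives $\limsup\max_Wu_\Omega\le\max_WU$. Suppose that $\max_Wu_\Omega\le-t$ along a subsequence, with $t\geq0$. Then (2.2) and (2.5) give $u_\Omega\le th+o(1)$ on $D$. Hence $U\le th$, and $\max_WU\le-t$. This proves convergence of the suprema. Lemma 2.7(ii) transfers all these conclusions to $n^{-1}\log R_\Omega$. ∎

**Remark 1.** For $d\ge2$, the spectra $F,F'$ constructed in Lemma 2.7(i) have identical marginals on every proper subset of the variables. Theorem 2.6 is therefore unchanged if all these marginals are known exactly. Marginal constraints, as used in [3], do not improve the worst-case exponent.

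## 3. Design considerations

We now ask which profile should be used, and what is lost by discarding measurements.

### 3.1. The critical density

Recall $\nu_*$ from (2.1), and put

$$m_*=|\nu_*|\,n^d=\frac{\kappa_1\cdots\kappa_d}{d!}\,\log^d(1/\varepsilon).$$

For a profile $\nu$, let $\gamma(\nu)=-\max_WU_\nu\le1$. By Theorem 2.6, a random pattern has $\sup_WR_\Omega=\varepsilon^{\gamma(\nu)+o(1)}$ in probability.

**Theorem 3.1.** *Let $0<\theta\le1$.*

(i) *$\gamma(\nu)=1$ if and only if $\nu\ge\nu_*$.*

(ii) *The profile $\theta\nu_*$ has $U=\theta^{1/d}h$ and $\gamma=\theta^{1/d}$. Every other profile of the same mass has $\gamma<\theta^{1/d}$.*

(iii) *Every sequence of patterns in $(0,\infty)^d$ with at most $(\theta+o(1))m_*$ points satisfies $\sup_WR_\Omega\ge\varepsilon^{\theta^{1/d}+o(1)}$. The same bound holds for Cartesian products with at most $(\theta+o(1))\,d!\,m_*$ points.*

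Part (iii) is a form of the known asymptotics of Kolmogorov widths [1], and we prove it for completeness. Together with (ii), it shows that independent random points attain the best possible exponent with no asymptotic oversampling.

*Proof.* (i) If $\nu\ge\nu_*$, then $h$ solves (2.4), because $\{h>-1\}$ is the complement of $W$. Conversely, suppose that $U=-1$ on $W$. Then $U\le h$ by (2.2). The set $\{U<h\}$ misses $W$, so it carries no mass of $\mathrm{MA}(U)$, and Lemma 2.1 gives $U=h$. Hence $\nu\ge\mathrm{MA}(h)=\nu_*$.

(ii) Put $t=\theta^{1/d}$ and $V=th$. Then $\mathrm{MA}(V)=\theta\nu_*$, so $V$ solves (2.4) for that profile.

Now suppose that $|\nu|=\theta|\nu_*|$ and that $U=U_\nu\le-t$ on $W$. Then $U\le V$ by (2.2). Define

$$I_j=\frac1{d!}\int_D(-V)\,(dd^cU)^j\wedge(dd^cV)^{d-j}.$$

Integration by parts is valid for bounded psh functions of finite Monge–Ampère mass that vanish at the boundary [9]. For $1\le j\le d$, it gives

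$$I_j=\frac1{d!}\int_D(-U)\,(dd^cU)^{j-1}\wedge(dd^cV)^{d-j+1}\ge I_{j-1}.$$

On the other hand, $I_d\le t|\nu|=I_0$. Thus $I_1=I_0$, that is, $\int(V-U)\,d\nu_*=0$.

So $U=V$ Lebesgue-almost everywhere on $W$, and hence $\mathrm{MA}(U)$-almost everywhere. Lemma 2.1 gives $U=V$. Therefore $\nu\ge\theta\nu_*$, and equality follows from the equality of the masses.

(iii) We claim that some $P\in\mathcal P_n$ with $\|P\|_2=1$ vanishes on $\Omega$ and has $\max_W|P|\ge e^{-n(\theta^{1/d}+o(1))}$. The first assertion then follows from Lemma 2.7(i).

If the claim fails, there is a $t\in(\theta^{1/d},2)$ such that, along a subsequence,

$$\max_W|P|\le e^{-tn}\|P\|_2\quad\text{whenever }P\in\mathcal P_n\text{ vanishes on }\Omega.\tag{3.1}$$

For $0<s\le t$, take $X=\Gamma\cup W$, and let $q_s$ equal $0$ on $\Gamma$ and $-s$ on $W$. By (2.2) and the choice of $L$, we have $sh\ge L\log\|w\|$ in $D$. So $sh$, extended by $v_0$ outside $D$, is psh, and it equals $\hat q_s$ by (2.2). Consequently,

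$$E(\hat q_s)=-\frac{s^{d+1}|\nu_*|}{d+1}.$$

Let $G_s$ be the John form of $B_n(q_s)$. Then $G_t\le2Ne^{2(t-s)n}G_s$ on $\mathcal P_n$. By (3.1), $G_t\le2NG_s$ on a subspace of codimension at most $m$. The min–max principle gives

$$\log\det G_t-\log\det G_s\le2(t-s)nm+N\log(2N).$$

By (2.3), $(t^{d+1}-s^{d+1})/(d+1)\le(t-s)\theta$. Letting $s\uparrow t$ gives $t^d\le\theta$, a contradiction.

Finally, consider a Cartesian product with at most $(\theta+o(1))n^d\prod\kappa_i$ points. Some axis $i$ has at most $(\theta^{1/d}+o(1))\kappa_in$ points, and we may pass to a subsequence on which $i$ is fixed. The claim in dimension one supplies a polynomial in $w_i$ alone that vanishes on the whole product. Lemma 2.7(i) completes the proof. ∎

When $\nu\ge\nu_*$, the random pattern can replace the entire window for every purpose on this scale. Indeed, any two spectra that agree to within $\varepsilon$ on $\Omega$ then agree to within $\varepsilon^{1-o(1)}$ on $W$, with probability tending to one. Every stability estimate for recovering $F$ from complete data therefore applies to the random pattern, with $\varepsilon^{1-o(1)}$ in place of $\varepsilon$.

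### 3.2. Keeping a fraction of the measurements

**Corollary 3.2.** *For every profile $\nu$ and $0<\lambda<1$,*

$$U_\nu\le U_{\lambda\nu}\le\lambda^{1/d}U_\nu .$$

*The second inequality is an equality if $U_\nu>-1$ everywhere.*

*Proof.* Let $V=\lambda^{1/d}U_\nu$. On $\{V<U_{\lambda\nu}\}$ we have $\mathrm{MA}(U_{\lambda\nu})=\lambda\nu\ge\mathrm{MA}(V)$, so Lemma 2.1 gives the second inequality. The first follows in the same way. If $U_\nu>-1$ everywhere, then $\mathrm{MA}(V)=\lambda\nu$, so $V$ solves (2.4) for $\lambda\nu$. ∎

Thus keeping a fraction $\lambda$ of a random pattern asymptotically preserves at least a fraction $\lambda^{1/d}$ of the correct digits.

### 3.3. The density in practice

The density of $\mu_i$ is close to $2/(\pi^2\tau)$ for $a_i\ll\tau\ll b_i$, and $\kappa_i\sim(2/\pi^2)\log(4b_i/a_i)$ as $b_i/a_i\to\infty$. The optimal profile is therefore logarithmically uniform in the bulk of a wide window, with additional points near its faces. Since $\nu_*$ has unbounded density, every profile with bounded density has $\gamma<1$. This applies to the logarithmic-by-linear profile of [10].

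For the window $[0.0005,4]\times[0.0002,0.4]$ used there, $\kappa_1\approx2.10$ and $\kappa_2\approx1.82$. Hence $m_*\approx1.9\log^2(1/\varepsilon)$, which is about $90$ at $\varepsilon=10^{-3}$. The grid in [10] has 120,000 entries. This comparison is only indicative, since our results are asymptotic and ignore powers of $\log(1/\varepsilon)$, including the gain from averaging noise.

## 4. Algorithm

Suppose we observe $y_k=M_F(\tau_k)+\varepsilon g_k$, where the $g_k$ are independent standard Gaussian variables. The reconstruction has three steps.

1. *Sample.* Draw a random pattern with profile $\nu\ge\nu_*$. If the budget is only $\theta m_*$ with $\theta<1$, use the profile $\theta\nu_*$.

2. *Complete the data.* Find a probability measure $\hat F$ that minimizes $\sum_k|y_k-M_{\hat F}(\tau_k)|^2$ to within $\varepsilon^2$. This is a convex problem with no rank or regularization parameter.

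3. *Invert.* Evaluate $M_{\hat F}$ on the desired grid in $W$, and apply an inversion method for complete data, such as that of [19].

The next proposition shows that step 2 is optimal on the logarithmic scale, for every pattern.

**Proposition 4.1.** *Let $\Omega$ be any pattern of $m\geq1$ points.*

(i) *For every $F$, with probability at least $1-e^{-m/2}$, we have $|M_{\hat F}-M_F|\le5\sqrt m\,R_\Omega$ on all of $\mathbb H$.*

(ii) *For every $z\in\mathbb H$ and every estimator of $M_F(z)$, there is an $F$ for which the error is at least $R_\Omega(z)/(4\sqrt m)$ with probability at least $1/4$.*

*Proof.* With the probability stated in (i), $\sum g_k^2\le4m$. The triangle inequality then gives $|M_{\hat F}-M_F|\le5\varepsilon\sqrt m$ on $\Omega$. Apply Definition 2.4 to $F$ and $F+(\hat F-F)/(5\sqrt m)$.

For (ii), choose a pair in Definition 2.4 whose difference at $z$ is at least $R_\Omega(z)/2$. Replace $F'$ by $F+(F'-F)/\sqrt m$. The two mean vectors are now within $\varepsilon$ in $\ell^2$, so the laws of the data are within $1/2$ in total variation. The two values at $z$ differ by at least $R_\Omega(z)/(2\sqrt m)$, and the two-point testing bound gives the result. ∎

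Since $\sqrt m=\varepsilon^{-o(1)}$, Theorem 2.6 also gives the minimax error exponent under Gaussian noise.

## 5. Conclusion

We have shown that the worst-case error exponent for completing Laplace-type data from random measurements solves a Monge–Ampère obstacle problem. This gives an exact criterion for random sampling to match the full window on the logarithmic scale. It also gives the unique optimal profile for each budget up to the critical one.

The results concern a fixed dimension and window, and the class of all spectra with unrestricted rates. Sparse or low-rank spectra may need fewer measurements, and grids with only $O(\log(1/\varepsilon))$ points on an axis fall outside model (B). We also do not know whether a deterministic pattern with the same profile can improve on $U$ in some part of the window.

## Appendix A. Proof of Lemma 2.8

Let $A$ be the Hermitian form $\|\cdot\|_\Omega^2$ on $\mathcal P_n$, and put

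$$\Phi=\frac{\log\det A}{2n^{d+1}} .$$

We bound $\Phi$ from above and from below. Throughout this appendix, $X=\overline D$.

**Lemma A.1.** $\limsup\Phi\le\inf_{\mathcal U}J$.

*Proof.* Fix $v\in\mathcal U$ and a continuous function $q$ on $\overline D$ with $v\le q\le0$. Let $G$ be the John form of $B_n(q)$. Since $q\le0$, we have $G(P)\ge\|P\|_2^2$. Hence

$$A(P)\le G(P)+\varepsilon^{-2}\sum_k|P(\tau_k)|^2 .$$

On the unit ball of $G$, we have $\varepsilon^{-2}|P(\tau_k)|^2\le e^{2n(q(\tau_k)+1)}$. The matrix determinant lemma and Hadamard's inequality therefore give

$$\det A\le\det G\,\prod_{k=1}^m\big(1+e^{2n(q(\tau_k)+1)}\big).$$

Because $q\ge-1$, each factor is at most $2e^{2n(q(\tau_k)+1)}$. By (2.3) and the weak convergence of the empirical measures,

$$\limsup\Phi\le-E(\hat q)+\int(q+1)\,d\nu\le-E(v)+\int(q+1)\,d\nu ,$$

where we used $\hat q\ge v$. Now let $q$ decrease to the upper semicontinuous function $v$. ∎

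For the lower bound, we first show that omitting one measurement does not enlarge the ambiguity on the exponential scale.

**Lemma A.2.** *For all large $n$, all $k$, and all $w\in\overline D$,*

$$K_{\Omega_k}(w)\le n^C\max\{K_\Omega(w'):w'\in\overline D,\ \|w'-w\|\le2/n\}.$$

*Proof.* Let $\|P\|_{\Omega_k}\le1$. Write $P=P_1+P_2$, where $P_2$ is the homogeneous part of degree $Ln$. On $W$ we have $|P_2|\le\sqrt N\,r^{Ln}\le\sqrt N\,\varepsilon$. Thus $\|P_2\|_\Omega\le n^C$, and $|P_1|\le(1+\sqrt N)\varepsilon$ on $\Omega_k$.

Let $\omega$ be the first coordinate of $\tau_k$ in $D$. The polynomial $(w_1-\omega)P_1$ belongs to $\mathcal P_n$ and vanishes at $\tau_k$, so its $\Omega$-norm is also at most $n^C$. It follows that

$$|w_1-\omega|\,|P(w)|\le n^CK_\Omega(w)^{1/2}\qquad(w\in\overline D).$$

This proves the claim when $|w_1-\omega|\ge1/n$. Otherwise, apply the maximum principle in the first variable on the disc of radius $1/n$ about $\omega$. That disc lies in the unit disc for large $n$. ∎

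**Lemma A.3.** $\liminf\big(\Phi-\Lambda(\Omega)\big)\ge-E(u)$.

*Proof.* Let $q$ be continuous with $q>u$ on $\overline D$. By Hartogs' lemma, there is a $\delta>0$ such that $u_\Omega\le q-\delta$ on $\overline D$ for large $n$. Lemma A.2 and the uniform continuity of $q$ then give

$$(m+1)\max_kK_{\Omega_k}^{1/2}\le e^{nq}\quad\text{on }\overline D\tag{A.1}$$

for large $n$.

Put $\ell_k=\varepsilon^{-2}K_{\Omega_k}(\tau_k)$, so that $\sum_k\log\ell_k=2n^{d+1}\Lambda(\Omega)$. Let $S=\{k:\ell_k\ge4m^2\}$. For each $k\in S$, choose $P_k\in\mathcal P_n$ with

$$\|P_k\|_{\Omega_k}=1,\qquad P_k(\tau_k)=\varepsilon\sqrt{\ell_k}.$$

Then $|P_k(\tau_j)|\le\varepsilon$ for $j\ne k$. Define a linear map of $\mathcal P_n$ by

$$TP=P+\varepsilon^{-1}\sum_{k\in S}P(\tau_k)\,P_k .$$

If $\|P\|_\Omega\le1$, then $|P(\tau_k)|\le\varepsilon$ for all $k$. Also $K_\Omega\le K_{\Omega_k}$. So (A.1) shows that $T$ maps the unit ball of $A$ into $B_n(q)$. Comparing volumes in the complex vector space $\mathcal P_n$, we obtain

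$$\frac{|\det T|^2}{\det A}\le\frac{\operatorname{vol}B_n(q)}{\operatorname{vol}\{\|P\|_2\le1\}} .\tag{A.2}$$

By Sylvester's identity,

$$\det T=\det\big(\delta_{jk}+\varepsilon^{-1}P_k(\tau_j)\big)_{j,k\in S}.$$

The $k$th diagonal entry of this matrix is $1+\sqrt{\ell_k}$. The moduli of the other entries in column $k$ sum to at most $m\le\sqrt{\ell_k}/2$. Ostrowski's inequality bounds the modulus of the determinant of a diagonally dominant matrix below by the product of its margins of dominance. It gives $|\det T|\ge\prod_{k\in S}(\sqrt{\ell_k}/2)$.

Since $\ell_k<4m^2$ outside $S$,

$$\log|\det T|^2\ge\sum_{k=1}^m\log\ell_k-m\log(4m^2)=2n^{d+1}\big(\Lambda(\Omega)-o(1)\big).$$

Combining this with (A.2) and Theorem 2.3(i) yields

$$\liminf\big(\Phi-\Lambda(\Omega)\big)\ge-E(\hat q).$$

Finally, let $q$ run through a sequence that decreases to $u$ on $\overline D$. The functions $\hat q$ decrease to some $v\in\mathcal L$ with $v\ge u$ everywhere and $v\le u$ on $D$. In particular $v\le0$ on $D$, which for a member of $\mathcal L$ implies $v\le v_0$ on $\mathbb C^d$. Since $u=v_0$ outside $D$, we have $v=u$. Continuity of $E$ along decreasing sequences gives $E(\hat q)\to E(u)$. ∎

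Lemmas A.1 and A.3 together give

$$\limsup\Lambda(\Omega)\le\inf_{\mathcal U}J+E(u).$$

By Lemma 2.2, $\int(u_\Omega+1)\,d\nu\to\int(u+1)\,d\nu$. Subtracting, we obtain $\limsup\Delta(\Omega)\le\inf_{\mathcal U}J-J(u)$, which proves Lemma 2.8. ∎
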